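# The Memory Cost of Learning Many Predictions Off-policy with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn $p$ value functions off-policy from $n$ features, the GTD(0) algorithm of Sutton, Szepesvári and Maei keeps $np$ auxiliary weights. Their other algorithm, $A^\top$TD(0), keeps $n^2$. We ask how far this overhead can be reduced by sharing weights among the predictions. We consider smooth, possibly nonlinear, stochastic-approximation rules that have a unique, exponentially stable fixed point on every nonsingular problem. Among rules that treat their predictions alike, the least number of auxiliary weights lies between $(n-14)\min(p,n/2)$ and $n\min(p,(n+1)/2)$. Independent copies of GTD(0) are thus essentially optimal up to $p=n/2$, and beyond that point a rule that stores half a matrix is. Without the symmetry assumption, the least number is $np-O(p^2)$ for small $p$, is $n^2/2+O(n)$ for very large $p$, and is of order $n\min(n,p)$ throughout. The lower bounds persist if any fixed relative error below one is tolerated.

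## 1 Learning many predictions off-policy

Much of the appeal of off-policy learning is that one stream of experience can answer many questions. An agent may wish to predict the discounted sum of each of its sensor readings under a policy that it seldom follows. Architectures such as Horde (Sutton et al. 2011) do this by running one learner for each prediction, and each learner carries a second weight vector to keep it stable.

The second vector comes from a choice made by Sutton, Szepesvári and Maei (2008). The gradient of their objective is the product of an expected matrix and an expected vector, and they proposed to store one factor and sample the other. Storing the vector gives GTD(0), and storing the matrix gives $A^\top$TD(0). With one prediction the vector is obviously cheaper. But the vector depends on the reward and the matrix does not. For $p$ reward signals under a common target policy and discount rate, the two costs are $np$ and $n^2$.

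It is natural to hope for something much smaller than either. All the predictions are destabilized by the same matrix, so one correction might serve them all. When that matrix is symmetric, a single auxiliary vector does in fact stabilize any number of predictions (Section 3). The cost of many predictions therefore cannot be found by adding up the cost of one.

In this paper we show that no such saving exists in general, and we determine the cost to leading order for rules that treat their predictions alike. With $m_0$ shared weights and $m_1$ private weights per prediction, we prove that

$$m_1^2+2m_0\ \ge\ n(n-14).$$

Shortening the private vectors by a constant fraction thus requires quadratically many shared weights, and the total is essentially smallest at one of two extremes. The first is GTD(0). The second is an algorithm with $n(n+1)/2$ shared weights and no private ones, which we call Gram–Schmidt TD, or GSTD(0). We then extend the lower bound to rules with no symmetry.

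## 2 Update rules and auxiliary weights

We use the i.i.d. formulation of Sutton, Szepesvári and Maei, with vector rewards and a fixed discount rate $\gamma\in(0,1)$. A state of a finite Markov decision process (MDP) is drawn from an arbitrary distribution $\mu$, and the target policy generates one transition from it. The learner observes $\xi=(\phi,r,\phi')$, where $\phi,\phi'\in\mathbb R^n$ are the features of the two states and $r\in\mathbb R^p$ is bounded. The weights $\theta_1,\dots,\theta_p$ of the predictions are the columns of a matrix $\Theta$. Put

$$\psi=\phi-\gamma\phi',\qquad \delta=r-\Theta^\top\psi,\qquad A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[\phi r^\top].$$

Then $\mathbb E[\phi\delta^\top]=b-A\Theta$. When $A$ is nonsingular, the TD solution is $\Theta^*=A^{-1}b$.

A *rule with $m$ auxiliary weights* has state $z=(\Theta,u)$, with $u\in\mathbb R^m$, and update

$$z_{k+1}=z_k+\alpha_kF(z_k,\xi_k).\tag{1}$$

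Here $F$ is any function that is continuously differentiable in $z$. Constant step-size ratios can be absorbed into $F$, and the computation within a step is unrestricted. The mean field is $h(z)=\mathbb E[F(z,\xi)]$, and its zeros are the *fixed points* of the rule. A matrix is *Hurwitz* if all its eigenvalues have negative real parts.

A rule is *sound* on a set of problems if there is a $\rho<1$ such that, on each of these problems with $A$ nonsingular,

1. the rule has exactly one fixed point $(\Theta,u)$;
2. the Jacobian of $h$ at that point is Hurwitz;
3. $\|\Theta-\Theta^*\|_F\le\rho\|\Theta^*\|_F$.

The convergence proof for GTD(0) establishes these properties with $\rho=0$. The value $\rho=1$ would admit a rule that always answers zero.

A rule is *symmetric* if it treats the predictions alike, in the following sense. Its auxiliary vector consists of shared weights $u_0\in\mathbb R^{m_0}$ and private weights $u_1,\dots,u_p\in\mathbb R^{m_1}$, so that $m=m_0+pm_1$. Let a permutation $\tau$ act on the pairs $(\theta_j,u_j)$ and on the coordinates of $r$. We require that $F(\tau z,\tau\xi)=\tau F(z,\xi)$ for all $\tau$. Each update may still depend on all weights and all rewards.

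Our lower bounds use a single MDP in which only $\mu$ varies. For each $i,j\le n$, $l\le p$ and $\sigma,\sigma'\in\{\pm1\}$, there is a state with feature vector $e_i$. It leads, with reward $\sigma'e_l$, to an absorbing zero-reward state with feature vector $(e_i-\sigma e_j)/\gamma$. We sample the first of these two states with probability

$$\mu(i,j,l,\sigma,\sigma')=\frac{1+n^2\sigma A_{ij}+np\,\sigma' b_{il}}{4n^2p},\qquad |A_{ij}|<\frac1{2n^2},\quad |b_{il}|<\frac1{2np}.\tag{2}$$

This transition has $\phi\psi^\top=\sigma e_ie_j^\top$ and $\phi r^\top=\sigma'e_ie_l^\top$, so the two expectations are indeed $A$ and $b$. We call these the *test problems*. Because (2) is affine in $(A,b)$, the mean field of any rule on them has the form

$$h(z;A,b)=h_0(z)+\Lambda(z)A+B(z)b,\tag{3}$$

where $\Lambda(z)$ and $B(z)$ are linear maps. A symmetric rule also satisfies $h(\tau z;A,\tau b)=\tau h(z;A,b)$, where $\tau$ permutes the columns of $b$.

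## 3 Sharing, and the GSTD(0) algorithm

In this notation the two original algorithms are

$$\begin{aligned}
\text{GTD(0):}&\qquad u_j\leftarrow u_j+\alpha(\delta_j\phi-u_j),&&\theta_j\leftarrow\theta_j+\alpha\,\psi\phi^\top u_j,\\
A^\top\text{TD(0):}&\qquad U\leftarrow U+\alpha(\phi\psi^\top-U),&&\Theta\leftarrow\Theta+\alpha\,U^\top\phi\delta^\top .
\end{aligned}$$

Both are sound and symmetric, with $(m_0,m_1)=(0,n)$ and $(n^2,0)$ respectively.

To see what sharing can do, suppose first that $A$ is symmetric and nonsingular, though possibly indefinite. Let $d_j=\mathbb E[\delta_j\phi]$ for $1\le j\le p$. Keep one auxiliary vector $u$, put $d_0=-A^\top u$ and $d_{p+1}=0$, and consider

$$\dot u=d_1-u,\qquad \dot\theta_j=d_{j+1}-d_{j-1}.\tag{4}$$

Every term can be sampled from one transition. By the symmetry of $A$, the derivative of $\|\Theta-\Theta^*\|_F^2+\|u\|^2$ is $-2\|u\|^2$. Along a solution with $u\equiv0$, we find successively that $d_1,d_2,\dots,d_p$ vanish. LaSalle's invariance principle then shows that (4) converges to $(\Theta^*,0)$ for every $p$. This is the familiar device of damping a conservative system through a single input (Jurdjevic & Quinn 1978).

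For general $A$ a smaller saving is available. The update of $\Theta$ in $A^\top$TD(0) does not need $U=A$. It suffices that the columns of $U$ point along the Gram–Schmidt vectors of the columns of $A$, for then $U^\top A$ is triangular with positive diagonal. The difficulty is to store these vectors without redundancy, in coordinates that work for every $A$. We store them as the Lanczos (1950) vectors of a skew-symmetric matrix.

The auxiliary weights of GSTD(0) are a vector $v\in\mathbb R^n$ and a skew-symmetric $n\times n$ matrix $\Omega$, making $n(n+1)/2$ numbers in all. Fix a smooth map $\nu$ such that $\nu(w)$ is a positive multiple of $w$ of norm at most one, for example $\nu(w)=w/\sqrt{1+\|w\|^2}$. Define $U=[q_1\ \cdots\ q_n]$ by

$$w_1=v,\qquad q_i=\nu(w_i),\qquad \Pi_i=\prod_{j\le i}\big(\|q_j\|^2I-q_jq_j^\top\big),\qquad w_{i+1}=\Pi_i\Omega q_i.$$

By induction, the $q_i$ are mutually orthogonal, and $\Pi_i$ is $\prod_{j\le i}\|q_j\|^2$ times the orthogonal projection onto $\{q_1,\dots,q_i\}^\perp$. All these quantities are smooth in $(v,\Omega)$. Writing $x\wedge y=xy^\top-yx^\top$, the algorithm is

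$$\begin{aligned}
v&\leftarrow v+\alpha(\psi_1\phi-v),\\
\Omega&\leftarrow\Omega+\alpha\Big(\sum_{i<n}\psi_{i+1}(\Pi_i\phi)\wedge q_i-\Omega\Big),\\
\Theta&\leftarrow\Theta+\alpha\,U^\top\phi\delta^\top.
\end{aligned}$$

**Theorem 3.1** (Convergence of GSTD(0)). *GSTD(0) is symmetric and is sound on all problems, with $\rho=0$. If $A$ is nonsingular, $\alpha_k\in(0,1]$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\Theta_k\to\Theta^*$ with probability one.*

*Proof.* Symmetry is clear. Let $a_1,\dots,a_n$ be the columns of $A$. The mean dynamics of the auxiliary weights are

$$\dot v=a_1-v,\qquad \dot\Omega=\sum_{j<n}(\Pi_ja_{j+1})\wedge q_j-\Omega.\tag{5}$$

The sum is bounded, so every solution is bounded. Since $\Pi_iq_j=0$ for $j\le i$, the vector $\Pi_i[(\Pi_ja)\wedge q_j]q_i$ equals $\|q_i\|^2\Pi_i^2a$ if $j=i$ and is zero otherwise. Hence

$$\dot w_{i+1}=\|q_i\|^2\Pi_i^2a_{i+1}-w_{i+1}+\dot\Pi_i\Omega q_i+\Pi_i\Omega\dot q_i.\tag{6}$$

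We claim that $\dot w_i\to0$ and that $w_i$ tends to a positive multiple of the $i$th Gram–Schmidt vector, with a limit independent of the initial state. This is clear for $i=1$. If it holds up to $i$, then the last two terms of (6) tend to zero, because $q_i$ and $\Pi_i$ are smooth functions of $w_1,\dots,w_i$. The first term tends to a positive multiple of the next Gram–Schmidt vector, which proves the claim. By (5), $\Omega$ also converges to a limit independent of the initial state. So (5) has a globally attracting fixed point.

Take an eigenvector of the Jacobian of (5) at this point, and consider the variations it induces in $w_1,\dots,w_n$. If they all vanish, then linearizing (5) shows that the eigenvalue is $-1$. Otherwise, linearizing the equation for the first $w_i$ with nonzero variation again gives $-1$.

Let $U_*$ be the limit of $U$. The matrix $T=U_*^\top A$ is triangular with positive diagonal. The full rule therefore has a unique fixed point, at which $\Theta=\Theta^*$, and its Jacobian there is block triangular and Hurwitz.

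The iterates $(v_k,\Omega_k)$ are running averages of bounded terms. Bounded stochastic-approximation iterates converge almost surely to a globally asymptotically stable equilibrium of their mean ODE (Borkar 2008, Chapter 2), so $U_k\to U_*$. Choose $P\succ0$ with $PT+T^\top P=I$, and let $V_k=\operatorname{tr}\big[(\Theta_k-\Theta^*)^\top P(\Theta_k-\Theta^*)\big]$. Conditioning on the past, we have for some constants $c,C>0$

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+\eta_k)V_k-c\alpha_kV_k+C\alpha_k^2,\qquad \eta_k=C\alpha_k^2+\alpha_k\big(C\|U_k-U_*\|-c\big)_+ .$$

Almost surely $\sum\eta_k<\infty$. By the theorem of Robbins and Siegmund (1971), $V_k$ then converges and $\sum\alpha_kV_k<\infty$. Hence $V_k\to0$. $\square$

## 4 The lower bound

The better of GTD(0) and GSTD(0) uses $n\min(p,(n+1)/2)$ auxiliary weights. We now show that this is optimal among symmetric rules, up to a factor $1-O(1/n)$ that is uniform in $p$.

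**Theorem 4.1** (Cost of many predictions). *Let $p\ge2$. Every symmetric rule that is sound on the test problems satisfies*

$$m_1^2+2m_0\ge n(n-14)\qquad\text{and}\qquad m\ge(n-14)\min(p,n/2).$$

The idea is as follows. If there are few shared weights, then many problems have the same fixed point, and on these problems the Jacobian is affine in $A$. Stability forces an auxiliary block of the Jacobian to wind in the direction opposite to $A$. An affine matrix function cannot do this unless it is large.

We measure winding by the Bott map. Let $X$ be a compact manifold and $S^1$ the complex unit circle. By a *loop* we mean a continuous map $f:X\times S^1\to GL_N(\mathbb C)$, with arguments $(x,\zeta)$. Let $K(X)$ be the group of formal differences of complex vector bundles on $X$. Every loop has a class $\beta(f)\in K(X)$, the negative of the index of its family of Toeplitz operators, with the following properties (Atiyah & Bott 1964; Atiyah 1968).

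- **(B1)** The class is invariant under homotopy, and $\beta(fg)=\beta(f\oplus g)=\beta(f)+\beta(g)$.
- **(B2)** It is zero if $f$ does not depend on $\zeta$. If $P(x)$ is a family of projections, then $\beta(I+(\zeta-1)P)=[\operatorname{im}P]$.
- **(B3)** If $f$ is a polynomial in $\zeta$, then $\beta(f)$ is the class of an actual vector bundle, namely the cokernel of the injective Toeplitz operators.

It follows that $\beta$ adds over the diagonal blocks of a block triangular loop. It also vanishes on any loop that is everywhere Hurwitz, everywhere positive definite, or everywhere at distance less than one from $I$, because a straight line deforms such a loop to $\pm I$.

**Lemma 4.2.** *Let $G$ be a Hurwitz loop of size $a+N$, let $B$ be a constant $(a+N)\times a$ matrix, and let $C=[I_a\ \ 0]$. Suppose that $H=-CG^{-1}B$ is everywhere invertible. Then there is a loop $Q$ of size $N$, given by a fixed linear function of $G$, such that $\beta(Q)=\beta(H)$.*

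*Proof.* Since $H$ is invertible, $B$ is injective. Choose a constant invertible $R$ with $RB=C^\top$. Let $J$ consist of the last $N$ columns of $I_{a+N}$, and put $Q=J^\top RGJ$. Then

$$W:=[\,-G^{-1}B\ \ \ J\,]=\begin{pmatrix}H&0\\ *&I_N\end{pmatrix},\qquad RGW=\begin{pmatrix}-I_a&*\\0&Q\end{pmatrix}.$$

Thus $Q$ is invertible, and $\beta(Q)=\beta(R)+\beta(G)+\beta(W)=\beta(H)$. $\square$

For positive integers $n_1,\dots,n_t$ with sum $n$, let $\mathcal D(n_1,\dots,n_t)$ be the space of real block diagonal matrices whose blocks have these sizes and each have trace zero. For an integer $\ell\ge1$, put

$$s_\ell=\sum_i(n_i-2\ell)_+.$$

**Lemma 4.3.** *For all such block sizes and each $\ell\ge1$, there are a compact manifold $X$ and a map $M:X\times S^1\to\mathcal D(n_1,\dots,n_t)$ such that $I+M$ is a loop with the following property. If a loop $Q$ of size $N$ is an affine function of $M$, and $\beta(Q)=-q\,\beta(I+M)$ for an integer $q\ge\ell$, then $N\ge\ell s_\ell$.*

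*Proof.* On blocks with $n_i\le2\ell$ we take $M=0$. For every other block, let $X_i$ be the set of $\ell$-dimensional subspaces $S_i\subset\mathbb C^{n_i}$ on which the bilinear form $x^\top y$ vanishes. This is a smooth subvariety of the Grassmannian, of complex dimension

$$D_i=\ell(n_i-\ell)-\tfrac12\ell(\ell+1)\ \ge\ \ell(n_i-2\ell).$$

Let $X=\prod X_i$, which is a point if there are no such blocks. Let $P_i$ be the Hermitian projection onto $S_i$. The condition on $S_i$ says that $P_i\bar P_i=0$. Define the $i$th block of $M$ by

$$M_i=(\zeta-1)P_i+(\bar\zeta-1)\bar P_i+\frac{\ell\,(2-\zeta-\bar\zeta)}{n_i-2\ell}\,(I-P_i-\bar P_i).\tag{7}$$

This matrix is real and has trace zero. Moreover, $I+M_i$ is the product of $I+(\zeta-1)P_i$, the inverse of $I+(\zeta-1)\bar P_i$, and a positive definite matrix. Regarding $S_i$ as a bundle on $X$, we have $\bar S_i\cong S_i^*$, and therefore

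$$\beta(I+M)=\sum_i\big([S_i]-[S_i^*]\big).\tag{8}$$

Since $Q$ is affine in $M$, the loop $\zeta Q$ is a polynomial in $\zeta$. By (B3), the class

$$\beta(\zeta Q)=[\mathbb C^N]+q\sum_i\big([S_i^*]-[S_i]\big)$$

is that of a vector bundle $E$, necessarily of rank $N$. Its total Chern class is

$$c(E)=\prod_i c(S_i^*)^q\,c(\mathbb C^{n_i}/S_i)^q.\tag{9}$$

We use three facts of Schubert calculus (Eisenbud & Harris 2016).

- The Chern classes of $S_i^*$ and $\mathbb C^{n_i}/S_i$ are Schubert classes, the latter being the special classes $\sigma_j$.
- Products of Schubert classes are nonnegative combinations of Schubert classes. By Pieri's rule, each $\sigma_\lambda$, with $\lambda=(\lambda_1,\dots,\lambda_\ell)$, occurs in $\sigma_{\lambda_1}\cdots\sigma_{\lambda_\ell}$.
- On a subvariety of dimension $D_i$, all Schubert classes of degree $D_i$ have nonnegative integral, and at least one has positive integral.

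Because $q\ge\ell$, every Schubert class occurs with positive coefficient in the $i$th factor of (9). That factor therefore has positive integral over $X_i$, and so $c_D(E)\ne0$ for $D=\sum D_i$. Chern classes vanish above the rank of a bundle. Hence $N\ge D\ge\ell s_\ell$. $\square$

The next lemma finds block diagonal matrices, in the limit, inside any large space of matrices.

**Lemma 4.4.** *Let $L\subset\mathbb R^{n\times n}$ be a subspace of codimension at most $d$. Then some limit $L_0$ of conjugates $gLg^{-1}$ contains a space $\mathcal D(n_1,\dots,n_t)$ with*

$$\sum_{j\ge i+2}n_in_j\le d.\tag{10}$$

*For these block sizes and every $\ell\ge1$,*

$$n^2\le 2d+s_\ell^2+12\ell n.\tag{11}$$

*Proof.* We first find a limit $L_0$ that is closed under commutators with all upper triangular matrices. This is an instance of the real Borel fixed-point theorem (Vinberg 1961), and we recall the argument.

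List the matrix units $E_{ab}$, $a\le b$, in order of decreasing $b-a$. Each initial segment of the list spans an ideal of the Lie algebra of upper triangular matrices. Suppose that a subspace is invariant under an initial segment, and let $Y$ be the next unit. Conjugation by $e^{sY}$ preserves that invariance. It acts on the Plücker vector of the subspace by a linear flow whose generator has real eigenvalues, so the direction of this vector converges as $s\to\infty$. The limiting subspace is invariant under $Y$ as well. Running through the list produces $L_0$.

Invariance under diagonal matrices implies that $L_0$ is spanned by diagonal matrices and off-diagonal matrix units. Call an interval of indices *full* if $L_0$ contains every traceless matrix supported on the corresponding diagonal block. If $E_{ab}\in L_0$ with $a>b$, then $[b,a]$ is full. Indeed, commutators with upper triangular units produce first all the lower triangular units of that block, then the differences of its diagonal units, and then its upper triangular units.

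Partition $\{1,\dots,n\}$ from left to right into full intervals $I_1,\dots,I_t$, taking each as long as possible, and let $n_i=|I_i|$. If $b\in I_i$ and $a\in I_j$ with $j\ge i+2$, then $E_{ab}\notin L_0$, since otherwise $I_{i+1}$ could be lengthened. All these entries therefore vanish on $L_0$, which gives (10).

Finally, let $n_i'=(n_i-2\ell)_+$. Then $n_in_j\le n_i'n_j'+2\ell(n_i+n_j)$. Summing over ordered pairs with $|i-j|\le1$ gives at most $s_\ell^2+12\ell n$. The remaining pairs contribute at most $2d$ to $n^2=\sum_{i,j}n_in_j$. $\square$

We can now linearize an arbitrary sound rule along a whole loop of problems. Let $C$ denote the projection $z\mapsto\Theta$.

**Lemma 4.5.** *Suppose that a rule is sound on the test problems, and that its fixed points for $b=0$ and nonsingular $A$ all lie in one subspace of dimension $d$. Then there are block sizes satisfying (10) and (11) for which the following holds. Given $\ell$, and $M$ as in Lemma 4.3, there is a real loop $A$, affine in $M$, such that $\beta(A)=\beta(I+M)$ and the pairs $(A,0)$ are test problems with a common fixed point $z_0$. The Jacobian $G$ at $z_0$ is a Hurwitz loop, affine in $M$, and $H=-CG^{-1}B(z_0)$ satisfies*

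$$\|H(AY)-Y\|_F\le\rho\|Y\|_F\qquad\text{for all }Y\in\mathbb R^{n\times p}.\tag{12}$$

*Proof.* By uniqueness and the implicit function theorem, the fixed point $z(A,b)$ is continuously differentiable wherever $A$ is nonsingular. By (3), its partial derivatives are $-G^{-1}\Lambda(z)$ and $-G^{-1}B(z)$. Since $z(A,0)$ stays in a subspace of dimension $d$, the map $\Lambda(z(A,0))$ has rank at most $d$.

For small $\epsilon>0$, put $z_\epsilon=z(\epsilon I,0)$ and $L_\epsilon=\ker\Lambda(z_\epsilon)$. By (3), $z_\epsilon$ is a fixed point of every test problem $(A,0)$ with $A\in\epsilon I+L_\epsilon$. Along some sequence $\epsilon\to0$, the subspaces $L_\epsilon$ converge to a subspace $L$ of codimension at most $d$. Apply Lemma 4.4 to $L$ to obtain $L_0$ and the block sizes. The values of $M$ form a compact subset of $L_0$.

Let $\pi$ be the orthogonal projection onto $gL_\epsilon g^{-1}$. Choose first $g$ with $gLg^{-1}$ close to $L_0$, and then $\epsilon$ far along the sequence. In this way we can ensure that $\|\pi M-M\|\,\|(I+M)^{-1}\|<1$ everywhere, and also that

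$$A=\epsilon\,g^{-1}(I+\pi M)g$$

satisfies the bounds in (2). A straight line deforms $I+\pi M$ to $I+M$ through invertible matrices, so $\beta(A)=\beta(I+M)$.

All values of $A$ lie in $\epsilon I+L_\epsilon$. Hence $z_0=z_\epsilon$ is a fixed point for each of them, and by soundness it is the only one and its Jacobian is Hurwitz. By (3), this Jacobian is affine in $A$, and thus in $M$. To obtain (12), apply the error bound in the definition of soundness to $b=sAY$, divide by $s$, and let $s\downarrow0$. $\square$

*Proof of Theorem 4.1.* When $b=0$, soundness forces $\Theta=0$, and uniqueness together with symmetry forces $u_1=\dots=u_p$. We may therefore apply Lemma 4.5 with $d=m_0+m_1$ and $\ell=1$.

Let $\tau$ exchange the first two predictions. Since $\tau z_0=z_0$, the maps $G$, $B(z_0)$ and $C$ commute with the action of $\tau$. Restrict them to the subspaces on which $\tau$ acts as $-1$. The restricted state space has coordinates $(\theta_1-\theta_2,\ u_1-u_2)$ and dimension $n+m_1$, and the restricted Jacobian is still Hurwitz. By (12), the restriction $H^-$ of $H$ satisfies $\|H^-A-I\|\le\rho<1$. So $H^-$ is invertible and $\beta(H^-)=-\beta(A)$.

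Lemma 4.2 now gives a loop $Q$ of size $m_1$, affine in $M$, with $\beta(Q)=-\beta(I+M)$. Lemma 4.3 gives $m_1\ge s_1$, and (11) becomes

$$n^2\le2(m_0+m_1)+m_1^2+12n.$$

Both assertions are trivial if $m_1>n$. If $m_1\le n$, the first follows from the last display, and then

$$m=\frac pn\,(nm_1)+\frac12\,(2m_0)\ \ge\ \min\Big(\frac pn,\frac12\Big)\big(m_1^2+2m_0\big)\ \ge\ (n-14)\min\Big(p,\frac n2\Big).\qquad\square$$

## 5 Extensions to asymmetric rules, full coverage, and exact value functions

The chain (4) treats its predictions unequally, and one might hope that a similar device would evade Theorem 4.1. It can gain at most a constant factor, and it gains nothing to leading order when $p=o(n)$ or when $p$ is very large.

**Theorem 5.1** (Arbitrary rules). *Consider any rule that is sound on the test problems.*

*(a) For every integer $1\le\ell\le p$, we have $m\ge\ell(n-14\ell)$. In particular,*

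$$m\ge np-14p^2\qquad\text{and}\qquad m\ge\tfrac12\,n\min\big(p,\lfloor n/28\rfloor\big).$$

*(b) There is a number $p_0(n)$, independent of the rule, such that $m\ge n(n-6)/2$ whenever $p\ge p_0(n)$.*

*Proof.* For $b=0$ we have $\Theta=0$, so Lemma 4.5 applies with $d=m$. The map $Y\mapsto AY$ is the direct sum of $p$ copies of $A$, and so (12) gives $\beta(H)=-p\,\beta(A)$. By Lemma 4.2 there is a loop $Q$ of size $m$, affine in $M$, with

$$\beta(Q)=-p\,\beta(I+M).\tag{13}$$

For (a) we may assume that $m\le n\ell$. Lemma 4.3 gives $s_\ell\le m/\ell\le n$. By (11),

$$n^2\le 2n\ell+nm/\ell+12\ell n,$$

which rearranges to the claim.

For (b), suppose that $m<n(n-6)/2$, and take $\ell=1$. If all $n_i\le2$, then (10) gives $n^2\le2m+6n$, a contradiction. So some $n_i\ge3$, and $X$ has positive dimension. By (8), the first Chern class of $\beta(I+M)$ is $-2$ times an ample class. Hence $\beta(I+M)$ has infinite order.

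Fix the block sizes and $m$. The image of (7) is semialgebraic. By the Tarski–Seidenberg theorem, so is the set of affine $m\times m$ matrix functions that are invertible on the image of $M$. This set has finitely many path components, so $\beta(Q)$ can take only finitely many values, and (13) can hold for only finitely many $p$. For given $n$ there are finitely many choices of block sizes and of $m<n(n-6)/2$. Thus $p$ is bounded in terms of $n$. $\square$

The proofs use only that the law of the sample is finitely supported, affine in $(A,b)$ near the origin, and compatible with permutations. This has two further consequences.

First, the bounds hold when every state has positive sampling probability. Mix (2) with a small fixed weight on the uniform distribution over the absorbing states. This changes $(A,b)$ by an affine map close to the identity, so the resulting problems still cover a neighborhood of the origin.

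Second, the bounds do not depend on a preference for the TD solution. Merge all the sampled states with feature vector $e_i$ into one state with a random transition, and give each absorbing state the reward $(1-\gamma)\Theta^{*\top}\phi$. The law of the sample under (2) is unchanged. The function $\Theta^{*\top}\phi$ now satisfies the Bellman equation in every state, so it is the true value function. The bounds therefore apply to rules that are required to be sound only on problems whose values are exactly linear in the features.

## 6 Related work

The closest earlier work is that of Sutton, Szepesvári and Maei (2008), which supplies the formulation and the upper bound $\min(np,n^2)$. Later methods largely follow one of their two designs. GTD2 and TDC (Sutton et al. 2009) and TDRC (Ghiassian et al. 2020) keep a second vector for each prediction, while LSTD (Bradtke & Barto 1996) keeps a matrix. Pan, White and White (2017) explore the ground in between with a low-rank matrix. We know of no earlier lower bound on how auxiliary memory must grow with the number of predictions.

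Another approach stores data in place of weights. Yao (2023) updates from two independent transitions, and suggests that a single transition may not be enough. Qian and Zhang (2025) obtain nearly independent transitions from a trajectory by means of a slowly growing buffer. These methods are not of the form (1), and the distinction matters. If $(\tilde\phi,\tilde\psi)$ comes from an independent transition, then $\tilde\psi\tilde\phi^\top\phi\delta^\top$ has mean $A^\top(b-A\Theta)$ for every $p$. Our theorems therefore separate the two kinds of memory: $2n$ stored numbers do work that would take on the order of $n\min(n,p)$ learned weights.

One may also give up exactness. Manek and Kolter (2022) exhibit problems on which ridge-regularized TD does no better than the zero estimate, whatever the amount of regularization. Our bounds have a related consequence for every smooth rule with a unique, exponentially stable fixed point: with too few auxiliary weights, its worst-case relative error is at least one.

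Several ingredients of the proof come from other fields. The observation that problems with a common fixed point form an affine set is standard in property elicitation, where it goes back to Osband (see Frongillo & Kash 2021). Homotopy obstructions to stability are classical, and Kvalheim (2025) uses them to detect unstable members of parametrized families. Topological bounds on spaces of nonsingular matrices go back to Adams, Lax and Phillips (1965). The degeneration in Lemma 4.4 follows an idea that Draisma, Kraft and Kuttler (2006) applied to spaces of nilpotent matrices.

## 7 Conclusion

Among sound rules that treat their predictions alike, learning $p$ off-policy predictions costs $(1+O(1/n))\min(np,n^2/2)$ auxiliary weights. The choice between storing a vector and storing a matrix, which arose as a step in the derivation of GTD(0), is thus essentially the only choice, except that half of the matrix is enough.

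Some questions remain open. For asymmetric rules we have the leading constant only at the two ends of the range of $p$, and we have not estimated $p_0(n)$. The lower bounds do not cover rules with several fixed points, degenerate fixed points, or update functions that change with time. GSTD(0) settles how much must be remembered, but a direct implementation spends $O(n^3)$ operations per step decoding its weights, and we make no claim that it is practical.
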